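# Sharp Error Bounds for Flexible Structure Alignments

Claude

*Autonomous unpublished manuscript*

**Abstract**

A molecular chain can be superimposed exactly on any of its own conformations by means of internal rotations. We ask how good the best superposition is when the bond lengths and bond angles of the two chains differ by at most $\varepsilon$. For $n$ atoms, the elementary bound on the root mean-squared deviation (rmsd) is $O(\varepsilon n^2)$. We consider chains with uniformly nondegenerate lengths and angles, in which every bond may rotate and steric clashes are ignored. We prove that the optimal rmsd is $O(\sqrt\varepsilon+\varepsilon R)$, independently of $n$, where $R$ is the radius of gyration of the target. If the moving chain is first dilated by a factor $1+O(\varepsilon)$, the bound becomes $O(\sqrt\varepsilon)$. Both orders are sharp, and the first bound extends to protein backbones with rigid planar peptide units. For nearly homogeneous chains with bond angles above $60^\circ$, we also find the worst case of the Low Order-Value similarity function, up to constant factors, whenever at most a fifth of the atoms is discarded. For long chains the rmsd has order $\varepsilon^{1/3}$ if no atom is discarded, and order $\varepsilon$ if a fixed fraction is.

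**Key words:** Structural alignment, Internal rotations, Error bounds, Second-order optimality conditions, Order-Value Optimization.

## 1 Introduction

Andreani, Martínez, Martínez and Yano [1] compare two structures $A$ and $B$ by applying to $A$ a *movement* $T$, which consists of a rigid motion and rotations about some bonds of $A$. Their similarity function $f$ is the sum of the $n_{guess}$ smallest squared distances from the atoms of $T(A)$ to the set $B$.

A movement changes dihedral angles and preserves bond lengths and bond angles. If every bond is an axis, and the two chains have the same lengths and angles, the minimum of $f$ is zero. In practice these quantities agree only up to a small error $\varepsilon$. The question of this paper is: *how much of this error can the internal rotations absorb?*

Copying the dihedral angles of $B$ does not work well. An error in one bond angle turns the whole remainder of the chain, and the resulting rmsd may have order $\varepsilon n^2$. One would like to correct the drift along the way by adjusting the dihedral angles. However, the linearized correction problem is singular at many conformations. At a planar conformation, for example, internal rotations produce no first-order displacement inside the plane. A bound valid for every target must therefore use second-order effects.

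### 1.1 Earlier Work

The optimal rmsd has been studied experimentally. Holmes and Tsai [8] examined the accumulation of errors when proteins are rebuilt with ideal geometry. Cui, Li, Bu, Alipanahi and Li [6] computed idealized backbones by dynamic programming and found them close to the experimental ones. Jing et al. [9] measured the same quantity for small molecules. I know of no general bound in the literature that improves on the elementary $O(\varepsilon n^2)$.

Methods such as FlexProt [14] and FATCAT [15] avoid the accumulation by moving fragments independently, which breaks the chain. For connected chains, the closest theory concerns the extremal distance between the two ends [2, 4].

### 1.2 Results

In items 1, 2 and 4 every bond is an axis. Throughout, lengths and angles stay away from degenerate values and, as in [1], steric clashes are allowed.

1. The optimal rmsd is $O(\sqrt\varepsilon+\varepsilon R)$, where $R$ is the radius of gyration of $B$ (Theorem 2). In fact $R$ may be replaced by a smaller quantity that only registers the extended parts of $B$. Neither term can be removed.

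2. After a dilation of $A$ by a factor $1+O(\varepsilon)$, the optimal rmsd is $O(\sqrt\varepsilon)$ for targets of any length and shape (Theorem 2). No choice of scale improves this order.

3. Suppose that the rigid domains of $A$ have bounded size and that consecutive axes meet in a nondegenerate way, as in an ideal protein backbone. If each domain separately fits $B$ within $\varepsilon$, then the connected structure fits with rmsd $O(\sqrt\varepsilon+\varepsilon R)$ (Theorem 3).

4. Suppose that both chains are within $\varepsilon$ of having unit bonds and one fixed bond angle larger than $60^\circ$. Let $n\ge20$, $n_{guess}\ge0.8n$ and $\eta=(n-n_{guess}+1)/n$. The worst case of $\min_T\sqrt{f/n_{guess}}$ has the order shown in Table 1 (Theorem 4).

| Range of $\eta$ | Worst-case rmsd |
|---|---|
| $\eta\ge\varepsilon^{1/4}$ | $\varepsilon/\eta^2$ |
| $\varepsilon^{1/2}\le\eta\le\varepsilon^{1/4}$ | $\varepsilon^{1/2}$ |
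| $\varepsilon^{2/3}\le\eta\le\varepsilon^{1/2}$ | $\varepsilon/\eta$ |
| $\eta\le\varepsilon^{2/3}$ | $\varepsilon^{1/3}$ |

Table 1: The four regimes of Theorem 4, up to constant factors.

The main tool is an inequality for the Lagrange multipliers at any local minimizer (Theorem 1). In mechanical terms, the total stress of a stable chain is controlled by its total signed tension. This tension is also what governs the response of the objective to a dilation.

Several ideas come from elsewhere. The stress form is standard in rigidity theory [5]. Random tangent vectors are used to test second-order conditions in low-rank optimization [10]. Absorbing excess length by wrinkles goes back to Nash [12], and Ghomi [7] proved a qualitative approximation theorem for smooth curves of constant curvature. The balance of strain against defects that gives the exponent $1/3$ is familiar from [11].

Section 2 contains the model and its optimality conditions. The multiplier inequality is proved in Section 3 and the upper bounds in Section 4. Section 5 gives the lower bounds and treats the function $f$. Section 6 lists the limitations.

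**Notation.**

$\|\cdot\|$ is the Euclidean norm and $\#I$ is the cardinality of $I$.

An *interval* is a set of consecutive integers, and $\Delta^2x_i=x_{i+1}-2x_i+x_{i-1}$.

$C$ is a positive constant that may change from line to line. It depends only on $\delta$ in Sections 2–4, and only on $c_0$ in Section 5.

## 2 Mathematical Formulation

A *chain* is a sequence $X=(X_1,\dots,X_n)$ of $n\ge3$ points of $\mathbb R^3$. We write

$$\ell_i=\|X_{i+1}-X_i\|,\qquad e_i=(X_{i+1}-X_i)/\ell_i,\qquad c_i=e_{i-1}\cdot e_i .$$

Given $\delta\in(0,1)$, the chain is *$\delta$-regular* if $\delta\le\ell_i\le1/\delta$ and $|c_i|\le1-\delta$ for all $i$. A *conformation* of $A$ is a chain with the same numbers $\ell_i,c_i$ as $A$. When every bond is an axis, the conformations of $A$ are exactly the chains $T(A)$.

For chains $A,B$ with $n$ atoms, let $d(A,B)$ be the largest of the numbers $|\log(\ell_i(A)/\ell_i(B))|$ and $|c_i(A)-c_i(B)|$. The *flexible rmsd* $\rho(A,B)$ is defined by

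$$n\,\rho(A,B)^2=\min\Big\{\sum_{i=1}^n\|X_i-B_i\|^2\ \Big|\ X\text{ is a conformation of }A\Big\}.\tag{1}$$

For $\kappa\ge0$ we define $R_\kappa(B)$ by

$$n\,R_\kappa(B)^2=\min\Big\{\sum_{i=1}^n\|B_i-Y_i\|^2\ \Big|\ \|Y_{i+1}-Y_i\|\le\kappa\text{ for all }i\Big\}.$$

Thus $R_0(B)$ is the radius of gyration, and $R_\kappa(B)\le R_0(B)$.

### 2.1 Optimality Conditions

Until the end of Section 3, $A$ is $\delta$-regular, $B$ is arbitrary, $X$ is a local minimizer of (1), and $r_i=X_i-B_i$.

To a displacement $\xi\in(\mathbb R^3)^n$ we associate $v_i=(\xi_{i+1}-\xi_i)/\ell_i$. With the numbers $\ell_i$ fixed, $e_i$ is linear in $X$, and the constraints of (1) are $\|e_i\|^2=1$ and $e_{i-1}\cdot e_i=c_i$. Their derivatives are

$$2e_i\cdot v_i,\qquad v_{i-1}\cdot e_i+e_{i-1}\cdot v_i.\tag{2}$$

Since $e_{i-1}$ and $e_i$ are independent, these expressions can be given arbitrary values by choosing $v_1,v_2,\dots$ in turn. So the constraint gradients are independent. We call $v$ a *flex* if all the expressions (2) vanish.

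By the first- and second-order necessary conditions [13, Chapter 12], there are multipliers $\lambda_i,\nu_i$ such that the form

$$Q(v,v')=\sum_{i=1}^{n-1}\lambda_i\,v_i\cdot v_i'+\sum_{i=2}^{n-1}\nu_i\,(v_{i-1}\cdot v_i'+v_i\cdot v_{i-1}')$$

satisfies

$$\sum r_i\cdot\xi_i+Q(e,v)=0\quad\text{for every }\xi,\tag{3}$$

$$\sum\|\xi_i\|^2+Q(v,v)\ge0\quad\text{whenever $v$ is a flex.}\tag{4}$$

Set $\nu_i=0$ for $i\notin\{2,\dots,n-1\}$, and $F_i=r_1+\dots+r_i$. A constant $\xi$ in (3) gives $F_n=0$. A displacement that vanishes up to atom $i$ and is constant afterwards gives

$$\ell_iF_i=\lambda_ie_i+\nu_ie_{i-1}+\nu_{i+1}e_{i+1}.\tag{5}$$

Define the *tensions* and the *moments* by

$$\tau_i=\ell_iF_i\cdot e_i=\lambda_i+\nu_ic_i+\nu_{i+1}c_{i+1},\qquad M_i=\nu_i\,e_{i-1}\times e_i .$$

Then $\sqrt\delta\,|\nu_i|\le\|M_i\|\le|\nu_i|$ and, by (5),

$$M_i-M_{i+1}=\ell_iF_i\times e_i.\tag{6}$$

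For $i\ge2$, regularity gives $\|F_i\|\le C(\|F_i\times e_{i-1}\|+\|F_i\times e_i\|)$. Using (6), $F_i=F_{i-1}+r_i$ and $F_1=r_1$, we obtain for all $i$:

$$\|F_i\|+|\tau_i|\le C\,(|\nu_{i-1}|+|\nu_i|+|\nu_{i+1}|+\|r_i\|).\tag{7}$$

The *total stress* is $S=\sum_i(\|F_i\|+|\tau_i|+|\nu_i|)$. Since $\|F_i\|\le\sum_j\|r_j\|$ and $M_1=0$, (6) yields the crude estimate

$$S\le Cn^2\sum\|r_i\|.\tag{8}$$

### 2.2 The Form $Q$ on Flexes

Let $u_i$ be the unit vector in the direction of $e_{i-1}\times e_i$. By (2), $v$ is a flex if and only if, for each $i=2,\dots,n-1$, there are numbers $\alpha_i,y_i,z_i$ with

$$v_{i-1}=\alpha_i\,u_i\times e_{i-1}+y_iu_i,\qquad v_i=\alpha_i\,u_i\times e_i+z_iu_i.\tag{9}$$

In this case $v_{i-1}\cdot v_i=\alpha_i^2c_i+y_iz_i$. Eliminating $\lambda_i$ in favor of $\tau_i$, we get

$$Q(v,v)=\sum\tau_i\|v_i\|^2+\sum\nu_i\big[2y_iz_i-c_i(y_i^2+z_i^2)\big].\tag{10}$$

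## 3 An Inequality for the Multipliers

For an interval $I=\{p,\dots,q\}\subset\{1,\dots,n-1\}$, write $I^+=\{p-1,\dots,q+1\}$ and

$$\tau(I)=\sum_{i\in I}\tau_i,\qquad\mu(I)=\sum_{i\in I}|\nu_i|,\qquad H(I)=\max_{i\in I^+}|\nu_i|+\sum_{i\in I}\|r_i\|+(\#I)^3 .$$

Observe that $H(J)\le H(I)$ if $J\subset I$.

We will test (4) with a random flex whose correlations are chosen according to the signs of the $\nu_i$. To keep $\xi$ small, the flex must leave the atoms outside the interval at rest. This imposes at most seven linear conditions. The following proof uses only their number, so it applies equally at singular conformations.

**Lemma 1.** *For each interval $I=\{p,\dots,q\}$ there are $w_p,\dots,w_q\in[0,1]$ such that $\sum_{i=p+1}^q|w_i-w_{i-1}|\le C$ and*

$$\delta\,\mu(I)\le\sum_{i\in I}(2-w_i)\tau_i+CH(I).$$

*Proof.* By (7), $|\tau_i|+|\nu_i|\le CH(I)$ for $i\in I$. So we may assume that $k=\#I\ge2$. Define

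$$\varrho_i=c_i-\tfrac\delta2\operatorname{sign}\nu_i,\qquad\text{so that }|\varrho_i|\le1-\tfrac\delta2 .$$

Consider the Euclidean space $V=e_p^\perp\oplus\mathbb R^{k-1}$. To $g=(v_p,g_{p+1},\dots,g_q)\in V$ we associate vectors $v_p,\dots,v_q$, linearly, as follows. Given $v_{i-1}\perp e_{i-1}$, read $\alpha_i,y_i$ from the first equation of (9), set

$$z_i=\varrho_iy_i+\sqrt{1-\varrho_i^2}\;g_i,$$

and define $v_i$ by the second equation. Let $Q_I(g)$ be the right-hand side of (10), with the first sum restricted to $I$ and the second to $p<i\le q$.

Suppose that $g$ is a standard Gaussian vector. By induction, each $v_i$ is a standard Gaussian vector of $e_i^\perp$. Moreover, $\alpha_i,y_i,z_i$ have variance one and $\mathbb E\,y_iz_i=\varrho_i$. Therefore,

$$\mathbb E\,Q_I(g)=2\tau(I)-\delta\sum_{i=p+1}^q|\nu_i|.\tag{11}$$

Recall that the expectation of a quadratic form in $g$ equals the sum of its values over any orthonormal basis of $V$.

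Let $V_0\subset V$ be the subspace on which $v_p=0$, $v_q=0$ and $\sum_{i\in I}\ell_iv_i=0$. Its codimension is at most $2+2+3=7$. If $g\in V_0$, then $v$, extended by zero, is a flex of the whole chain, and $Q(v,v)=Q_I(g)$. The displacement $\xi_j=\sum_{i<j}\ell_iv_i$ vanishes unless $p<j\le q$. Hence, by (4),

$$Q_I(g)\ge-k^2\delta^{-2}\sum_{i\in I}\|v_i\|^2\qquad(g\in V_0).$$

We add this inequality over an orthonormal basis of $V_0$ and use $\mathbb E\sum\|v_i\|^2=2k$. If $\Gamma$ is an orthonormal basis of $V_0^\perp$, the result is

$$\mathbb E\,Q_I(g)-\sum_{g\in\Gamma}Q_I(g)\ge-2k^3\delta^{-2}.\tag{12}$$

It remains to estimate the contribution of $\Gamma$. Let $g$ be any unit vector of $V$. Since $\|v_i\|^2-\|v_{i-1}\|^2=z_i^2-y_i^2$,

$$1=\|v_p\|^2+\sum g_i^2=\frac{\|v_p\|^2+\|v_q\|^2}2+\sum\Big[g_i^2-\frac{z_i^2-y_i^2}2\Big].$$

Each bracket equals

$$\frac{(1+\varrho_i^2)(y_i^2+z_i^2)-4\varrho_iy_iz_i}{2(1-\varrho_i^2)}\ \ge\ \frac{1-|\varrho_i|}{2(1+|\varrho_i|)}(y_i^2+z_i^2)\ \ge\ \frac\delta8(y_i^2+z_i^2).$$

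So the numbers $\omega_i=\sum_{g\in\Gamma}(y_i^2+z_i^2)$, $p<i\le q$, satisfy $\sum\omega_i\le56/\delta$.

Define $w_i=\sum_{g\in\Gamma}\alpha_i^2$ for $p<i\le q$, and $w_p=w_{p+1}$. Then $0\le w_i\le\mathbb E\,\alpha_i^2=1$ for $i>p$. Let $s_i=\sum_{g\in\Gamma}\|v_i\|^2$. By (9), both $s_{i-1}$ and $s_i$ differ from $w_i$ by at most $\omega_i$. Consequently $\sum|w_i-w_{i-1}|\le C$ and $\sum|s_i-w_i|\le C$. Thus,

$$\sum_{g\in\Gamma}Q_I(g)\ge\sum\tau_is_i-2\sum|\nu_i|\omega_i\ge\sum_{i\in I}w_i\tau_i-CH(I).$$

Together with (11) and (12), this proves the lemma. □

The tensions may have both signs, so the weights cannot simply be dropped. We remove them by iteration.

**Lemma 2.** *For every interval $I$, we have $\frac\delta2\mu(I)\le\tau(I)+CH(I)$.*

*Proof.* Call $\beta\in\mathbb R$ *admissible* if there is a constant $C_\beta$, depending only on $\beta$ and $\delta$, such that

$$\tau(I)\ge-\beta\mu(I)-C_\beta H(I)$$

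for all $A,B,X$ as above and all intervals $I$. By (7), some $\beta>0$ is admissible. Any number larger than an admissible one is admissible.

Let $\beta\ge0$ be admissible, and take $w$ from Lemma 1. For $t\in(0,1)$, the set $\{i\in I\mid w_i>t\}$ is a union of $N(t)$ maximal intervals, and

$$\int_0^1N(t)\,dt=w_p+\sum_{i=p+1}^q\max\{w_i-w_{i-1},0\}\le C .$$

Applying admissibility to each of these intervals and integrating in $t$, we get

$$\sum_{i\in I}w_i\tau_i\ge-\beta\mu(I)-CC_\beta H(I).$$

Lemma 1 now gives $2\tau(I)\ge(\delta-\beta)\mu(I)-C(1+C_\beta)H(I)$. So $(\beta-\delta)/2$ is admissible.

After a number of repetitions that depends only on $\delta$, we find that $0$ is admissible. One more step shows that $-\delta/2$ is admissible. □

**Theorem 1.** *There are $C_1,C_2>0$, depending only on $\delta$, such that, if $A$ is $\delta$-regular, every local minimizer of (1) satisfies*

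$$S\le C_1\sum\tau_i+C_2\Big(n+\sum\|r_i\|\Big).$$

*Proof.* Let $h\ge2$ be an integer, to be fixed below, and let $I=\{p,\dots,q\}$ satisfy $h^2\le\#I\le2h^2$. The vectors $F_{p-1},\dots,F_q$ differ from each other by at most $\sum_{i\in I}\|r_i\|$. Averaging (7) over $I$, we obtain

$$\max_{p-1\le i\le q}\|F_i\|\le Ch^{-2}\mu(I^+)+C\sum_{i\in I}\|r_i\|.$$

For $i\in I^+$ with $\nu_i\neq0$, choose $h$ indices $j\in I$ with $|i-j|\le h$. By (6), $\|M_i-M_j\|$ is at most $Ch$ times the maximum above. Averaging over $j$ gives

$$\max_{i\in I^+}|\nu_i|\le Ch^{-1}\mu(I^+)+Ch\sum_{i\in I}\|r_i\|.$$

So, by Lemma 2,

$$\frac\delta2\mu(I)\le\tau(I)+Ch^{-1}\mu(I^+)+Ch\sum_{i\in I}\|r_i\|+Ch^6,\tag{13}$$

where $C$ does not depend on $h$. Fix $h$ so that $3C/h\le\delta/4$.

If $n-1\ge h^2$, partition $\{1,\dots,n-1\}$ into intervals of this kind. Each index belongs to at most three sets $I^+$. Adding (13) over the partition, we get

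$$\frac\delta4\sum|\nu_i|\le\sum\tau_i+C\Big(n+\sum\|r_i\|\Big).$$

By (7), $S\le C\sum|\nu_i|+C\sum\|r_i\|$, and the result follows.

If $n-1<h^2$, then (8) gives $|\sum\tau_i|\le S\le C\sum\|r_i\|$, and it suffices to enlarge $C_2$. □

## 4 Upper Bounds

### 4.1 Chains in Which Every Bond Rotates

We deform the lengths and angles of $B$ into those of $A$ and follow the optimal value. The minimizer may jump during this deformation, which does not affect the argument.

**Theorem 2.** *For each $\delta\in(0,1)$ there are $C,\kappa,\gamma>0$ with the following property. If $A$ and $B$ are $\delta$-regular chains with $n$ atoms and $d(A,B)\le\varepsilon\le1$, then*

$$\rho(A,B)\le C\min\big\{\varepsilon n^2,\ \sqrt\varepsilon+\varepsilon R_\kappa(B)\big\}.\tag{14}$$

*If, in addition, $\gamma\varepsilon\le1$, then*

$$\rho(e^{\gamma\varepsilon}A,B)\le C\sqrt\varepsilon.\tag{15}$$

*Proof.* Let $\sigma\in[0,1]$ and $\chi_i=\log(\ell_i(A)/\ell_i(B))$. For $t\in[0,1]$, define

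$$\ell_i(t)=\ell_i(B)\,e^{t(\chi_i+\sigma)},\qquad c_i(t)=(1-t)c_i(B)+tc_i(A).$$

Chains with these data are $\delta/3$-regular. Let $C_1,C_2$ be the corresponding constants of Theorem 1. Let $E(t)$ be the minimum of $\sum\|X_i-B_i\|^2$ over such chains. Then $E(0)=0$ and $E(1)=n\rho(e^\sigma A,B)^2$. It is enough to bound

$$U=\max_t\sqrt{E(t)/n}.$$

We may restrict the minimization to chains with the same centroid as $B$. These are parameterized smoothly as $X(t,P)$, where $P$ consists of a rotation and $n-3$ dihedral angles and so ranges over a compact manifold. Hence $E$ is Lipschitz continuous.

Let $t\in(0,1)$ be a point at which $E$ is differentiable, and let $P$ be optimal at $t$. The function $\sum\|X_i(\cdot,P)-B_i\|^2$ lies above $E$ and touches it at $t$. Therefore $E'(t)=2\sum r_i\cdot\dot X_i$.

The displacement $\xi=\dot X$ has $v_i=(\chi_i+\sigma)e_i+\dot e_i$, with $e_i\cdot\dot e_i=0$. By (3),

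$$\tfrac12E'(t)=-\sum(\chi_i+\sigma)\tau_i-\sum\nu_i\dot c_i\le\varepsilon S-\sigma\sum\tau_i.\tag{16}$$

We will use $\sum\|r_i\|\le nU$ in each of the following three estimates.

Take $\sigma=0$. Integrating (16) with the bound (8) gives $U^2\le C\varepsilon n^2U$. This is the first bound in (14).

For the second, keep $\sigma=0$, set $\kappa=1/(2C_1)$, and let $Y$ attain the minimum that defines $R_\kappa(B)$. Since $F_n=0$, every sequence $Z$ satisfies $\sum F_i\cdot(Z_{i+1}-Z_i)=-\sum r_i\cdot Z_i$. Writing $X=r+(B-Y)+Y$, we get

$$\sum\tau_i=\sum F_i\cdot(X_{i+1}-X_i)=-\sum\|r_i\|^2-\sum r_i\cdot(B_i-Y_i)+\sum F_i\cdot(Y_{i+1}-Y_i).$$

So $\sum\tau_i\le nUR_\kappa(B)+\kappa S$. By Theorem 1 and the choice of $\kappa$,

$$S\le Cn\,\big(1+U+UR_\kappa(B)\big).$$

Integrating (16) gives $U^2\le C\varepsilon(1+U+UR_\kappa(B))$. This implies the second bound in (14).

Finally, take $\gamma=C_1$ and $\sigma=\gamma\varepsilon$. When Theorem 1 is inserted in (16), the tensions cancel, and we are left with $\frac12E'(t)\le C_2\varepsilon n(1+U)$. Hence $U^2\le C\varepsilon(1+U)$, which implies (15). □

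**Remark 1.** Suppose that, for some $k\geq 1$, we have $\|B_{i+k}-B_i\|\le\kappa k$ for all $i$. Interpolating linearly through every $k$-th atom shows that $R_\kappa(B)\le Ck$. For such locally coiled targets, $\rho(A,B)\le C(\sqrt\varepsilon+\varepsilon k)$ without any dilation, however large $B$ is.

### 4.2 Rigid Domains and Protein Backbones

Now let only the bonds $(A_{i_j},A_{i_j+1})$, with $i_1<\dots<i_s$ and $s\ge2$, be axes. Put $i_0=1$ and $i_{s+1}=n-1$. For $0\le j\le s$, *domain $j$* consists of the atoms with indices from $i_j$ to $i_{j+1}+1$. A movement amounts to a choice of rigid motions $G_0,\dots,G_s$, one for each domain, such that $G_{j-1}$ and $G_j$ agree on axis $j$. All rigid motions preserve orientation.

We assume that:

1. Each domain has at most $1/\delta$ atoms and diameter at most $1/\delta$. The two atoms of each axis are at least $\delta$ apart.
2. The lines of axes $j$ and $j+1$ meet at a point $P_j$, and the cosine of their angle is at most $1-\delta$ in absolute value.
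3. Consecutive points $P_j$ are at least $\delta$ apart.

These assumptions hold, with $\delta$ independent of the length, for an ideal N–Cα–C backbone whose axes are the bonds N–Cα and Cα–C. Two consecutive axes either meet at a Cα atom or lie in one peptide plane. In the second case they are not parallel, because the standard bond angles at C and N are different.

**Theorem 3.** *Under assumptions 1–3 there are $C,\varepsilon_0>0$, depending only on $\delta$, with the following property. Suppose that $\varepsilon\le\varepsilon_0$ and that, for each $j$, a rigid motion $g_j$ satisfies $\|g_j(A_i)-B_i\|\le\varepsilon$ for all atoms of domain $j$. Then some movement $T$ satisfies*

$$\Big(\frac1n\sum\|T(A_i)-B_i\|^2\Big)^{1/2}\le C\big(\sqrt\varepsilon+\varepsilon R_0(B)\big).$$

*Proof.* Choose $P_0$ on axis $1$ and $P_s$ on axis $s$, at unit distance from $P_1$ and $P_{s-1}$ respectively. Each $P_j$ is within distance $C$ of domain $j$. So $P=(P_0,\dots,P_s)$ is a $\delta'$-regular chain, with $\delta'$ depending only on $\delta$. Its bond $P_{j-1}P_j$ lies on axis $j$.

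The affine maps $g_{j-1}$ and $g_j$ differ by at most $2\varepsilon$ at the two atoms of axis $j$. Hence they differ by at most $C\varepsilon$ at $P_{j-1}$ and $P_j$. Define $P'_j=g_j(P_j)$. The triangle $(P'_{j-1},P'_j,P'_{j+1})$ is then within $C\varepsilon$ of the image under $g_j$ of $(P_{j-1},P_j,P_{j+1})$. For small $\varepsilon_0$, it follows that $P'$ is $\delta'/2$-regular and $d(P,P')\le C\varepsilon$.

Each $P'_j$ is within $C$ of $B_{i_j}$, each atom belongs to a bounded number of domains, and $s+1\le n\le C(s+1)$. Thus $R_0(P')\le C(1+R_0(B))$. By Theorem 2, $P$ has a conformation $X$ for which the numbers $t_j=\|X_j-P'_j\|$ have root mean square at most $C(\sqrt\varepsilon+\varepsilon R_0(B))$.

For $0<j<s$, let $G_j$ be the rigid motion that takes $(P_{j-1},P_j,P_{j+1})$ to $(X_{j-1},X_j,X_{j+1})$. These triangles are uniformly nondegenerate, so $G_j$ and $g_j$ differ on domain $j$ by at most $C(t_{j-1}+t_j+t_{j+1}+\varepsilon)$.

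Obtain $G_0$ from $g_0$ by composing with the translation and the smallest rotation that bring the images of $P_0,P_1$ to $X_0,X_1$. On domain $0$, it differs from $g_0$ by at most $C(t_0+t_1+\varepsilon)$. Define $G_s$ in the same way.

Since $G_{j-1}$ and $G_j$ agree at $P_{j-1}$ and $P_j$, these motions define a movement. Adding the squared errors over the domains completes the proof. □

## 5 Lower Bounds and the Order-Value Function

Every bond is again an axis. Fix $c_0\in(-1/2,1)$, which corresponds to a bond angle between $60^\circ$ and $180^\circ$. Let $\mathcal P(n,\varepsilon)$ be the set of chains with $n$ atoms such that $|\log\ell_i|\le\varepsilon$ and $|c_i-c_0|\le\varepsilon$ for all $i$. We assume that $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is sufficiently small in terms of $c_0$. Define

$$\Psi(L)=\min\{\varepsilon L^2,\ \sqrt\varepsilon+\varepsilon L\}.$$

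### 5.1 Two Examples

The target in both examples is the planar zigzag

$$Z_i=\big(ia,\ (-1)^ib/2,\ 0\big),\qquad a=\sqrt{(1+c_0)/2},\quad b=\sqrt{(1-c_0)/2}.$$

It has $\ell_i=1$ and $c_i=c_0$. Its nonconsecutive atoms are at distance at least $2a>1$.

Let $A'$ have $\ell_i=e^{-\varepsilon}$ and $c_i=c_0$. Let $A''$ have $\ell_i=1$ and $c_i=c_0+(-1)^i\varepsilon$.

**Lemma 3.** *Let $X$ be a conformation of $k\ge3$ consecutive atoms of $A'$, or of $sA''$ for some $s>0$. Match $X$ with $k$ consecutive atoms of $Z$, in direct or reverse order, and let $E$ be the sum of the squared distances. Then $E\ge C^{-1}\varepsilon^2k^3$ in the first case, and $E\ge C^{-1}\min\{\varepsilon^2k^5,\varepsilon k\}$ in the second.*

*Proof.* Isometries map conformations to conformations. By the symmetries of $Z$, we may assume that $X_i$ is matched with $Z_i$ for $i=1,\dots,k$. Let $x_i,y_i$ be the first two coordinates of $r_i=X_i-Z_i$.

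In the first case, $\|X_{i+2}-X_i\|=2ae^{-\varepsilon}$, so $x_{i+2}-x_i\le-a\varepsilon$. The $k'=\lceil k/2\rceil\ge2$ odd indices therefore contribute at least $a^2\varepsilon^2k'(k'^2-1)/12$ to $E$.

In the second case, we may assume that $E\le\varepsilon k$. Since $|s-1|\le\|r_{i+1}-r_i\|$ for all $i$, we have $|s-1|\le C\sqrt{E/k}\le1/2$. Moreover,

$$\|\Delta^2X_i\|^2=2s^2(1-c_i),\qquad\Delta^2Z_i=(0,-2(-1)^ib,0).$$

Expanding $\|\Delta^2Z_i+\Delta^2r_i\|^2$ gives, for $1<i<k$ and with a sign that does not depend on $i$,

$$\pm2s^2\varepsilon=4b\,\Delta^2y_i+(-1)^i\big(4b^2(s^2-1)-\|\Delta^2r_i\|^2\big).\tag{17}$$

Let $w_i=(i-1)^2(k-i)^2/k^4$ for $1\le i\le k$, and $w_i=0$ otherwise. Then $0\le w_i\le1$, $\sum w_i\ge k/C$ and $|\Delta^2w_i|\le2/k^2$. It follows that

$$\Big|\sum(-1)^iw_i\Big|=\frac14\Big|\sum(-1)^i\Delta^2w_i\Big|\le C/k.$$

Multiply (17) by $w_i$, add, and use $\sum w_i\Delta^2y_i=\sum y_i\Delta^2w_i$. We obtain $\varepsilon k\le C(k^{-3/2}\sqrt E+E)$, which implies the claim. □

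**Remark 2.** For chains with $n$ atoms, Lemma 3 gives

$$\rho(A',Z)\ge\varepsilon n/C,\qquad\inf_{s>0}\rho(sA'',Z)\ge\min\{\varepsilon n^2,\sqrt\varepsilon\}/C .$$

Since $R_\kappa\le Cn$, these bounds and (14) show that the worst value of $\rho$ on $\mathcal P(n,\varepsilon)$ has exactly the order $\Psi(n)$.

Taking $n$ much larger than $\varepsilon^{-1/2}$ in the first example shows that the term $\varepsilon R_\kappa$ in (14) is needed. Taking $n\approx\varepsilon^{-1/4}$ in the second shows that $\sqrt\varepsilon$ is needed. The second example also shows that (15) is sharp.

### 5.2 Joining Two Pieces

The function $f$ does not prescribe the correspondence. Thus $A$ may follow $B$ for a while, make a short detour, and resume with its accumulated error removed. The next lemma provides the detour. Its proof is a semigroup argument of a kind well known in control theory [3].

**Lemma 4.** *For each $D>0$ there are an integer $K\ge1$ and $\varepsilon_1>0$, depending only on $D$ and $c_0$, with the following property. Let $Y\in\mathcal P(K+6,\varepsilon_1)$. Place congruent copies of its first three atoms and of its last three atoms so that the two middle atoms are at distance at most $D$. Then some conformation of $Y$ begins and ends with these copies.*

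*Proof.* Attach to the triangle $(X_{i-1},X_i,X_{i+1})$ the rigid motion $G_i$ that takes the origin to $X_i$ and the standard basis to $(e_i,u_i\times e_i,u_i)$. Then $G_i^{-1}G_{i+1}$ is a smooth function of $\ell_i$, $c_{i+1}$ and the dihedral angle at bond $i$.

First let all $\ell_i=1$ and all $c_i=c_0$. Let $\mathcal O_k$ be the set of values taken by $G_2^{-1}G_{k+2}$ at points where its derivative with respect to the $k$ dihedral angles has rank six. These sets are open, and $\mathcal O_k\mathcal O_l\subset\mathcal O_{k+l}$. Let $\mathcal O$ be their union.

We show that $\mathcal O\ne\emptyset$. The partial derivatives are the infinitesimal rotations about the bonds. A linear functional on infinitesimal motions takes the value $M(x)\cdot e$ on the rotation about the line through $x$ with direction $e$, where $M(x)=M_0+F\times x$ for some $M_0,F\in\mathbb R^3$. Suppose that a nonzero functional vanishes on the last bond, which has direction $e$ and ends at $x$.

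- If $M(x)\ne0$, then, since $M(x)\perp e$, there is a unit vector $e'$ with $e\cdot e'=c_0$ and $M(x)\cdot e'\ne0$. We append this bond.
- If $M(x)=0$, then $F\ne0$. We append an admissible bond $e'$ that is not parallel to $F$. Then $M(x+e')=F\times e'\ne0$, and the previous case applies.

So a chain can be prolonged until the rotations about its bonds, from the second on, span all six dimensions. Appending one more atom gives a point of $\mathcal O$.

Next we show that $\mathcal O$ contains the identity. The rotational parts of its elements form a nonempty open subsemigroup of $SO(3)$. This subsemigroup contains a rotation of finite order, hence a neighborhood of the identity, hence all of $SO(3)$.

Therefore $\mathcal O$ contains the translations $t_v$ for all $v$ in some ball with center $v_0$. By composition, it contains those with $v$ in the ball $j$ times as large about $jv_0$, for every $j\ge1$. It also contains a motion $G$ whose rotational part is a half-turn taking $v_0$ to $-v_0$. The motion $G^2$ is a translation $t_{v_1}$, and $Gt_{jv_0}G=t_{v_1-jv_0}$. For large $j$, the inverse translation $t_{jv_0-v_1}$ belongs to $\mathcal O$. So the identity lies in some $\mathcal O_k$.

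The group of rigid motions is connected, so the increasing open sets $\mathcal O_{jk}$ cover it. The motions that displace the origin by at most $D$ form a compact set, which is therefore contained in $\mathcal O_{K+3}$ for some $K\ge1$. By the Implicit Function Theorem and compactness, all these motions remain values of $G_2^{-1}G_{K+5}$ when the numbers $\ell_i,c_i$ are perturbed slightly. □

### 5.3 The Worst Case of $f$

Let $f(T)$ be the sum of the $n-m$ smallest among the numbers $\min_j\|T(A_i)-B_j\|^2$, $i=1,\dots,n$. This is the function of [1] with $n_{guess}=n-m$.

**Theorem 4.** *For each $c_0\in(-1/2,1)$ there are $C,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $n\ge20$, $0\le m\le n/5$ and*

$$L=\min\{n/(m+1),\ \varepsilon^{-2/3}\}.$$

*Then*

$$C^{-1}\Psi(L)\le\sup_{A,B\in\mathcal P(n,\varepsilon)}\ \min_T\sqrt{\frac{f(T)}{n-m}}\le C\,\Psi(L).$$

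*Proof. Upper bound.* Let $3\le N\le\lceil\varepsilon^{-2/3}\rceil$. By Theorem 2, any chain in $\mathcal P(N,\varepsilon)$ has a conformation whose sum of squared distances to any other given chain of this class is at most $CN\Psi(N)^2$. Since

$$N\Psi(N)^2\le2(\varepsilon N+\varepsilon^2N^3)\le20,$$

each atom is then within a distance $D_0$ of its partner, where $D_0$ depends only on $c_0$. Take $K$ and $\varepsilon_1$ from Lemma 4 with $D=2D_0+6$, and require $\varepsilon_0\le\varepsilon_1$. Now fix

$$N=\min\big\{\lceil2Kn/(m+1)\rceil,\ \lceil\varepsilon^{-2/3}\rceil\big\}.$$

Then $4\le L\le N\le(2K+1)L$.

Cut $B$ into consecutive blocks of $N$ atoms. Cut $A$ into blocks of $N$ atoms, each followed by $K$ *connecting* atoms. To complete the last blocks, temporarily prolong both chains, keeping the same bounds on lengths and angles.

Fit the $j$-th block of $A$ to the $j$-th block of $B$ as above, and join consecutive blocks by Lemma 4. Every three consecutive atoms lie in a block or in one of the joining chains. So, after deleting the added atoms, we have a conformation $T(A)$.

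The partner of a block atom $A_i$ has index at most $i$, so it is an original atom of $B$. The squared distances of the block atoms add up to at most

$$C(n+N)\Psi(N)^2\le Cn\Psi(L)^2.$$

There are at most $Kn/N$ connecting atoms, and each is within distance $C$ of an original atom of $B$. If $N=\lceil2Kn/(m+1)\rceil$, their number is at most $(m+1)/2$. Being an integer, it is at most $m$, and all of them can be discarded. Otherwise $N\ge\varepsilon^{-2/3}$, and they contribute at most

$$Cn/N\le Cn\varepsilon^2N^2\le Cn\Psi(L)^2.$$

In both cases $f(T)\le Cn\Psi(L)^2$.

*Lower bound.* Let $B=(Z_1,\dots,Z_n)$, let $A$ be $A'$ or $A''$, and let $T$ be any movement. Put $\zeta=(2a-1)/4$. Call an atom of $T(A)$ *good* if it is one of the $n-m$ atoms counted in $f(T)$ and lies within $\zeta$ of its nearest atom of $B$. Let $m'$ be the number of counted atoms that are not good.

If $m'\ge n\varepsilon^{2/3}$, then $f(T)\ge\zeta^2n\varepsilon^{2/3}\ge n\Psi(L)^2/C$, because $\Psi(L)\le2\varepsilon^{1/3}$.

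Otherwise $m'\le\min\{n/L,\ n/100\}$. There are then at least $0.79n$ good atoms, and they form at most

$$m+m'+1\le\min\{2n/L,\ 0.26n\}$$

maximal runs of consecutive atoms. Runs with at most two atoms contain at most $0.52n$ atoms in total. Runs with fewer than $L/20$ atoms contain at most $0.1n$. So at least $0.17n$ atoms lie in runs of length at least $\max\{3,L/20\}$.

The partners of two consecutive good atoms are at a distance strictly between $0$ and $2a$, so they are consecutive in $B$. Good atoms with indices $i$ and $i+2$ are more than $1>2\zeta$ apart, so their partners are different. Therefore each run is matched with consecutive atoms of $B$, in direct or reverse order.

Applying Lemma 3 to the long runs, we get

$$f(T)\ge n\varepsilon^2L^2/C\ \ \text{if }A=A',\qquad f(T)\ge n\min\{\varepsilon^2L^4,\varepsilon\}/C\ \ \text{if }A=A''.$$

These two bounds also hold when $m'\ge n\varepsilon^{2/3}$, since both $\varepsilon L$ and $\min\{\varepsilon L^2,\sqrt\varepsilon\}$ are at most $\Psi(L)$. So they hold for every $T$. The larger of these two numbers is at least $\Psi(L)/2$, and the proof is complete. □

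Table 1 follows by substituting $L=\min\{1/\eta,\varepsilon^{-2/3}\}$.

## 6 Concluding Remarks

For regular chains in which every bond rotates, the only error that the internal rotations cannot keep from accumulating is a lack of length. Once a dilation of order $\varepsilon$ supplies that length, all errors of size $\varepsilon$ in bond lengths and bond angles cost $O(\sqrt\varepsilon)$ in rmsd, for any number of atoms. This gives a quantitative reason to admit the scale transformations proposed at the end of [1].

Theorem 4 shows a benefit of the order-value formulation even in the absence of outliers. For nearly homogeneous chains, the choice $n_{guess}\approx0.9n$ made in [1] bounds the optimal rmsd by a constant times $\varepsilon$. With $n_{guess}=n$, the best bound that is uniform in $n$ has order $\varepsilon^{1/3}$.

The results have several limits. They concern optimal values and do not assert that the Gauss-Newton method reaches them. The constants have not been optimized, and for protein backbones the small angle between the axes of a peptide unit makes them large. The proofs do not cover self-avoiding conformations or domains whose consecutive axes are skew. I also do not know whether (15) holds with the maximal deviation in place of the rmsd.
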